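# A Square-Root Law for Communication in Federated Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated hard thresholding recovers a $k$-sparse model in $\mathbb R^d$ from sparse messages under restricted strong convexity and smoothness. Its analysis also assumes bounded gradient dissimilarity. When the global minimizer is sparse, that assumption forces every client to have the same minimizer. We remove it and determine the resulting bit complexity. If the restricted conditions hold at sparsity level $s$ with a constant condition number, then $\widetilde\Theta(k\sqrt{d/s})$ bits per client are necessary and sufficient to find a sparse global minimizer. At the usual level $s\asymp k$ this is $\widetilde\Theta(\sqrt{kd})$, whereas sketching the gradient directly costs order $d$.

We give two algorithms. FedLine-HT attains $\widetilde O(\sqrt{kd})$ for convex losses using gradients and line searches. FedExp-HT attains $\widetilde O(k\sqrt{d/s})$ without global convexity. The lower bound holds for every randomized interactive protocol, already for two globally strongly convex clients and no noise. We also obtain matching bounds when the sparse model is only approximately stationary.

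## I. Introduction

In federated sparse learning, $N$ clients with losses $f_i$ and weights $p_i\ge0$, $\sum_ip_i=1$, communicate through a server to solve

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^Np_if_i(x)\quad\text{subject to}\quad\|x\|_0\le k.\tag{1}$$

The answer takes about $k\log d$ bits to write down. It is natural to hope that it can be found with comparable communication, even when the clients hold very different data.

Tong, Liang, Zhu and Bi [1] introduced federated hard thresholding for (1). Their FedIter-HT exchanges only sparse vectors. It is analyzed under restricted strong convexity and smoothness at a sparsity level of order $\kappa^2k$, where $\kappa$ is the condition number. Heterogeneity is controlled by assuming that, for all index sets $I$,

$$\sum_ip_i\|\nabla_If_i(x)\|^2\le\mathcal B^2\|\nabla_If(x)\|^2.\tag{2}$$

Their error bound has a bias proportional to $\mathcal B^2$. Other federated methods for sparse recovery appear in [2], [3].

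Consider the basic case in which the pooled population follows a sparse model $x^*$, so that $\nabla f(x^*)=0$. Then (2) gives $\nabla f_i(x^*)=0$ for every client of positive weight, and under the assumptions of [1] each such client can find $x^*$ alone. If the population is split by label, however, the local gradients at $x^*$ can be large and dense, and they cancel only in the sum. We ask what communication costs in this situation.

Existing tools leave a wide gap. Control variates remove heterogeneity bias [4], [5], but their communication is at least linear in $d$. Linear sketches respect cancellation between clients [6]–[8], but their error depends on the Euclidean norm of the gradient. Under smoothness restricted to level $s$, this norm can be $\sqrt{d/s}$ times larger than under global smoothness. Direct sketching therefore uses order $kd/s$ numbers, which saves nothing when $s\asymp k$.

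On the other side, the lower bounds for sparse estimation in [9], [10] rely on sampling noise, and those for exact optimization in [11], [12] use dense minimizers. To our knowledge, every answer between $k\log d$ and $d$ was possible.

**Our main contributions** are as follows.

(a) We develop two algorithms whose communication does not depend on the size of the local gradients. Before sketching, the clients jointly find corrections that are small in every coordinate and cancel most of the Euclidean norm of the global gradient. This gives $\widetilde O(\sqrt{kd})$ bits per client for convex losses (Theorem 3.1) and $\widetilde O(k\sqrt{d/s})$ in general (Theorem 4.1).

(b) We prove that every protocol needs $\widetilde\Omega(k\sqrt{d/s})$ bits (Theorem 5.1). Local computation, message format and the number of rounds are unrestricted. Thus the restricted conditions alone cannot give communication polylogarithmic in $d$.

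(c) If $\|\nabla f(x^*)\|\le G$ and $\mu$ is the restricted strong convexity constant, we show that the cost of accuracy $\varepsilon$ at constant $\kappa$ is

$$\widetilde\Theta\Big(\min\Big\{d,\ k\sqrt{d/s}+\frac{kG^2}{\mu^2\varepsilon^2}\Big\}\Big).$$

The last term is the familiar cost of finding heavy coordinates in noise. The square-root term is new in both directions.

## II. Preliminaries

| Notation | Meaning |
|---|---|
| $N,\ d,\ k$ | number of clients, dimension, sparsity of $x^*$ |
| $s,\ q$ | level of the restricted conditions, and $q=\lfloor s/2\rfloor$ |
| $\mathcal H_r(v)$ | $v$ with all but its $r$ largest entries in magnitude set to zero |
| $\Vert v\Vert,\ \Vert v\Vert_{(r)}$ | Euclidean norms of $v$ and of $\mathcal H_r(v)$ |
| $D_i(x,y)$ | $f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$ |
| $\widetilde O,\widetilde\Omega,\widetilde\Theta$ | bounds up to logarithms of the problem parameters |

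**Assumption 1.** The $f_i$ are differentiable, and whenever $\|x-y\|_0\le s$,

$$0\le D_i(x,y)\le\tfrac L2\|x-y\|^2\ \text{ for all } i,\qquad\sum_ip_iD_i(x,y)\ge\tfrac\mu2\|x-y\|^2.$$

We write $\kappa=L/\mu$.

**Assumption 2.** The target $x^*$ and the accuracy $\varepsilon\in(0,R_0)$ satisfy

$$\|x^*\|_0\le k,\quad\|x^*\|\le R_0,\quad\|\nabla f(x^*)\|\le G,\quad\|\nabla f(x^*)\|_{(2k)}\le\mu\varepsilon/200.$$

**Remark 1.** Assumption 1 is weaker than the curvature conditions of [1], since only the average must be restricted strongly convex. The last inequality of Assumption 2 is the usual accuracy limit of centralized sparse estimation. Nothing is assumed about the individual vectors $\nabla f_i(x^*)$.

Client $i$ knows $f_i$, the numerical parameters are public, and the server produces the output. We count the worst-case number of bits on each client–server link, in both directions. Two elementary lemmas will be used repeatedly. All proofs are in the Appendix.

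**Lemma 2.1.** *Under Assumption 1:*

1. *If $\|x-y\|_0\le q$, then $\|\nabla f_i(x)-\nabla f_i(y)\|_{(q)}\le L\|x-y\|$.*
2. *If $f_i$ is convex, then $\|\nabla f_i(x)-\nabla f_i(y)\|_{(q)}^2\le2LD_i(x,y)$ for all $x,y$.*

**Lemma 2.2 (scalar sums).** *Suppose client $i$ holds $t_i\in\mathbb R$ and $|\sum_ip_it_i|\le M$. All parties can learn $\sum_ip_it_i$ within error $\vartheta\le M$ using $O(\log(2NM/\vartheta))$ bits per link, however large the $t_i$ are.*

## III. The FedLine-HT Algorithm

The main task is to estimate $\nabla f(c)$ in the $\ell_\infty$ norm at a sparse point $c$ with $\|c-x^*\|\le R$. We do this with the following objects.

**Definition 1.** *A system of $(\ell,\Delta)$-potentials at $(c,R)$ consists of maps $\Psi_i:\mathbb R^d\to\mathbb R$ and $g_i:\mathbb R^d\to\mathbb R^d$, computable by client $i$, with the following properties for all $u\in\mathbb R^d$.*

- (P1) $\Psi_i(0)\le\Delta$, and $\sum_ip_i\Psi_i(u)\ge\langle g^\circ,u\rangle$ for a fixed, possibly unknown, vector with $\|g^\circ\|\le G+2LR$.
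- (P2) $\Psi_i(u+he_j)\le\Psi_i(u)+h\,g_i(u)_j+\ell h^2/2$ for all $j\in[d]$ and $h\in\mathbb R$.
- (P3) $\|g_i(u)-\nabla f_i(c)\|_{(q)}\le LR$.

By (P1) and (P2), random coordinate descent [13] makes $\sum_ip_ig_i(u)$ short. By (P3), once $q$ entries are repaired, $g_i(u)$ is close to $\nabla f_i(c)$ in every coordinate. Algorithm 1 applies CountSketch [6] to the repaired vectors. All its sums use Lemma 2.2 with $M=3dLR$ and $\vartheta=LR/\sqrt d$.

> **Algorithm 1: Gradient$(c,R,m,\delta')$**
>
> Repeat steps 1–4 independently $\lceil8\ln(d/\delta')\rceil$ times, and return the coordinatewise median.
>
> 1. Set $u=0$. The server draws $m'$ uniformly from $\{0,\dots,m-1\}$.
> 2. Repeat $m'$ times: the server announces a uniform $j\in[d]$, the parties compute $\hat t\approx\sum_ip_ig_i(u)_j$, and all set $u\leftarrow u-(\hat t/\ell)e_j$.
> 3. Client $i$ forms $v_i=g_i(u)-\mathcal H_q\big(g_i(u)-\nabla f_i(c)\big)$.
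> 4. The server announces a universal hash function $\chi:[d]\to[m]$ and, independently, pairwise independent signs $\epsilon_j$. The parties compute $S_b\approx\sum_ip_i\sum_{j:\chi(j)=b}\epsilon_jv_{i,j}$ for each $b\in[m]$. The estimate of coordinate $j$ is $\epsilon_jS_{\chi(j)}$.

The outer loop takes Frank–Wolfe steps [14] along hard-thresholded gradients and restarts after thresholding the iterate. Every party knows every computed sum, so the iterates need not be transmitted.

> **Algorithm 2: Outer loop**
>
> Set $c_0=0$, $T=\lceil\log_2(R_0/\varepsilon)\rceil$ and $K=\lceil800\kappa\rceil$. For $t=0,\dots,T-1$:
>
> 1. Set $R=2^{-t}R_0$ and $x_0=c_t$.
> 2. For $r=0,\dots,K-1$:
>    - $\hat g=\text{Gradient}(x_r,2R,m,\delta/(KT))$;
>    - $z_r=c_t-R\,\mathcal H_{2k}(\hat g)/\|\hat g\|_{(2k)}$, with $z_r=c_t$ if $\hat g=0$;
>    - $x_{r+1}=x_r+\frac2{r+2}(z_r-x_r)$.
> 3. Set $c_{t+1}=\mathcal H_k(x_K)$.
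>
> Return $c_T$.

FedLine-HT is Algorithm 2 with $\ell=L$, $\Delta=LR^2/2$ and

$$\Psi_i(u)=\min_{\rho\ge1}\ \rho\,\big[f_i(c+u/\rho)-f_i(c)+\Delta\big],\qquad g_i(u)=\nabla f_i(c+u/\rho_i),\tag{3}$$

where $\rho_i$ attains the minimum. For convex $f_i$ this is a one-dimensional convex problem, which the client solves without communication.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold, $C_0\kappa^2k\le s\le d$, and every $f_i$ is convex. Let*

$$m=\Big\lceil C_0\Big(\kappa\sqrt{kd}+\frac{kG^2}{\mu^2\varepsilon^2}\Big)\Big\rceil.$$

*With probability at least $1-\delta$, FedLine-HT returns a $k$-sparse vector within distance $\varepsilon$ of $x^*$. The number of bits per link is*

$$O\big(\kappa\,m\,T\,\log(d\kappa T/\delta)\,\log(Nd)\big).\tag{4}$$

**Corollary 3.1.1.** *In the setting of Theorem 3.1, $\widetilde O(\kappa^2\sqrt{kd})$ bits per link suffice for every $\varepsilon\ge200G/\mu$. If $x^*$ is a global minimizer, they suffice for every $\varepsilon>0$.*

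The bias has the same form as that of Fed-HT in [1]. It has no factor $\mathcal B$, and neither global smoothness nor dense uploads are needed.

The square root comes from two savings that multiply. Coordinate descent reduces the squared norm of the sketched vector to about $L^2R^2d/m$, and the sketch divides this by $m$ again. The error per coordinate is then $LR\sqrt d/m$, while the outer loop needs $\mu R/\sqrt k$.

Theorem 3.1 requires convexity and does not improve as $s$ grows. The next algorithm addresses both points.

## IV. The FedExp-HT Algorithm

Let $\mathcal X$ be an $(R/\sqrt d)$-net of $\{x:\|x\|_0\le k,\ \|x-c\|\le R\}$ contained in that set. A volume bound on each support allows $|\mathcal X|\le\binom dk(3\sqrt d)^k\le d^{3k}$. For $x\in\mathcal X$, put

$$w_i(x)=\nabla f_i(x)-\nabla f_i(c)-\mathcal H_q\big(\nabla f_i(x)-\nabla f_i(c)\big).$$

FedExp-HT is Algorithm 2 with $\ell=L^2R^2/q$, $\Delta=3k\ln d$ and

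$$\Psi_i(u)=\langle\nabla f_i(c),u\rangle+\ln\sum_{x\in\mathcal X}e^{\langle w_i(x),u\rangle},\qquad g_i=\nabla\Psi_i.\tag{5}$$

Each client thus keeps its own exponential weights over the candidates for $x^*$. The clients need not agree on a candidate. It is enough that their expected gradients nearly cancel.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $C_0\kappa^2k\le s\le d$. The losses need not be convex. With*

$$m=\Big\lceil C_0\Big(\kappa k\sqrt{\frac{d\ln d}s}+\kappa^2k+\frac{kG^2}{\mu^2\varepsilon^2}\Big)\Big\rceil,$$

*FedExp-HT returns a $k$-sparse vector within distance $\varepsilon$ of $x^*$ with probability at least $1-\delta$. Its communication per link is bounded by (4).*

FedExp-HT evaluates gradients only at sparse points, but it evaluates $d^{O(k)}$ of them. Its purpose is to identify the optimal communication at every level $s$.

## V. The Communication Lower Bound

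**Theorem 5.1.** *There are absolute constants $c_1,D_0>0$ with the following property. Let $N=2$, $p_1=p_2=1/2$, $d\ge D_0k$ and $2k\le s\le d$. Consider a randomized protocol that uses at most $B$ bits in total and finds a $k$-sparse unit vector $x^*$ within distance $1/5$ with probability at least $2/3$.*

*(a) Suppose it does so whenever $\nabla f(x^*)=0$ and both losses are globally $\frac34$-strongly convex and satisfy Assumption 1 with $L=\frac32$. Then*

$$B\ge c_1\,\frac{k\sqrt{d/s}}{\ln^{3/2}d}.$$

*(b) Let $1\le G^2\le c_1d/(k\ln d)$. Suppose it does so whenever each loss is $\frac12\|x\|^2$ plus a linear function, $\|\nabla f(x^*)\|\le G$ and $\|\nabla f(x^*)\|_{(2k)}\le10^{-3}$. Then $B\ge c_1kG^2$.*

In the instance for (a), each client holds a long private list of sparse candidates. Each candidate carries a dense gradient perturbation with entries of size $\theta\approx s^{-1/2}$. The true candidate lies on both lists, and its two perturbations cancel up to a remainder with entries of size $\sigma$.

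A protocol can look for $x^*$ underneath this remainder, which costs about $kd\sigma^2$ bits. It can also use the remainder to recognize the right list entry, which costs about $k\theta^2/\sigma^2$ bits. The proof shows that no protocol beats both options. They balance at $k\theta\sqrt d$.

The proof uses the Hellinger argument of Bar-Yossef et al. [15] for the gap-$\ell_\infty$ problem and a Fisher information bound of the kind in [16]. It also uses Gaussian strong data processing, applied to communication in [9], [17].

**Corollary 5.1.1.** *Fix $\kappa\ge2$. Let $C_0\kappa^2k\le s\le d$, $d\ge D_0k$ and $R_0\ge5\varepsilon$. Under Assumptions 1 and 2, the optimal number of bits per link is*

$$\widetilde\Theta\Big(\min\Big\{d,\ k\sqrt{d/s}+\frac{kG^2}{\mu^2\varepsilon^2}\Big\}\Big),$$

*whether or not the losses are required to be convex. The upper bound holds for every $N$, and the lower bound holds at $N=2$.*

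In particular, at constant $\kappa$ and $s\asymp k$, FedLine-HT is optimal up to logarithms for finding a sparse minimizer of convex losses.

## VI. Conclusion

Without a dissimilarity assumption, finding a sparse minimizer takes $\widetilde\Theta(k\sqrt{d/s})$ bits per client. Global smoothness permits communication of order $k$. The restricted smoothness customary in sparse learning raises this to $\sqrt{kd}$, and no further.

We have optimized bits only. The algorithms use many rounds with short messages, and the trade-off between rounds and bits remains open. We have not determined the best dependence on $\kappa$ or the total cost for large $N$. The hard losses are not quadratic, so least squares may be easier.

## Appendix

### A. Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1(1), let $I$ be the union of the support of $x-y$ and any $q$ indices. On $y+\mathbb R^I$ the function $f_i$ is convex and $L$-smooth, so $\nabla_If_i$ is $L$-Lipschitz there.

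For Lemma 2.1(2), put $v=\mathcal H_q(\nabla f_i(x)-\nabla f_i(y))$. Convexity and restricted smoothness give

$$0\le D_i(x-v/L,y)\le D_i(x,y)-\|v\|^2/(2L).$$

For Lemma 2.2, the integers $n_i=\lfloor Np_it_i/\vartheta\rfloor$ satisfy $|\sum_in_i|\le NM/\vartheta+N$. Each client sends $n_i$ modulo $2\lceil NM/\vartheta+N\rceil+1$. The server recovers $\sum_in_i$ and broadcasts it. Multiplying by $\vartheta/N$ gives the estimate. ∎

### B. Analysis of Algorithm 1

Throughout this subsection, Assumption 1 holds, $x^*$ is $k$-sparse with $\|\nabla f(x^*)\|\le G$, and

$$\|c\|_0+k\le q,\qquad\|c-x^*\|\le R,\qquad\|\nabla f(x^*)\|_\infty\le LR.\tag{6}$$

**Lemma A.1.** *The maps (5) form a system of potentials with the stated $(\ell,\Delta)$. If the losses are convex, so do the maps (3).*

*Proof.* Consider (3). By convexity the objective is at least $\langle\nabla f_i(c),u\rangle+\rho\Delta$, so the minimum is attained. Clearly $\Psi_i(0)=\Delta$. Convexity at $x^*$ gives

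$$\rho\big[f_i(c+u/\rho)-f_i(c)+\Delta\big]\ge\langle\nabla f_i(x^*),u\rangle+\rho\big[\Delta-D_i(c,x^*)\big].$$

Since $D_i(c,x^*)\le\Delta$, (P1) holds with $g^\circ=\nabla f(x^*)$.

For (P2), evaluate the objective for $u+he_j$ at the minimizer $\rho_i$ for $u$. Restricted smoothness bounds it by $\Psi_i(u)+hg_i(u)_j+Lh^2/(2\rho_i)$, and $\rho_i\ge1$.

The derivative of the objective in $\rho$ is $\Delta-D_i(c,c+u/\rho)$. It is nonnegative at $\rho_i$, so Lemma 2.1(2) gives (P3).

Now consider (5). Lemma 2.1(1) gives $\|w_i(x)\|_\infty\le LR/\sqrt q$. The vector $g_i(u)-\nabla f_i(c)$ is an average of the $w_i(x)$, which proves (P3). The second derivative of $\Psi_i$ along $e_j$ is a variance of the numbers $w_i(x)_j$, which proves (P2).

Finally, $\Psi_i(0)=\ln|\mathcal X|\le\Delta$. Choose $x^\circ\in\mathcal X$ within $R/\sqrt d$ of $x^*$. Keeping only its term in (5) gives the lower bound in (P1) with

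$$g^\circ=\nabla f(x^\circ)-\sum_ip_i\mathcal H_q\big(\nabla f_i(x^\circ)-\nabla f_i(c)\big).$$

By Lemma 2.1(1), the sum has norm at most $LR$, and $\|\nabla f(x^\circ)-\nabla f(x^*)\|\le\sqrt d\,L\|x^\circ-x^*\|\le LR$. Hence $\|g^\circ\|\le G+2LR$. ∎

**Lemma A.2.** *Given a system of $(\ell,\Delta)$-potentials, with probability at least $1-\delta'$ the output of Algorithm 1 satisfies*

$$\|\hat g-\nabla f(c)\|_\infty\le\frac{2LR}{\sqrt q}+\frac{3\sqrt{d\ell\Delta}}m+\frac{6G+16LR}{\sqrt m}.$$

*The algorithm uses $O(m\log(d/\delta')\log(Nd))$ bits per link.*

*Proof.* Write $g=\sum_ip_ig_i$ and $v=\sum_ip_iv_i$. Property (P3) gives

$$\|v-\nabla f(c)\|_\infty\le LR/\sqrt q,\qquad\|v-g(u)\|\le LR.\tag{7}$$

By (6) and Lemma 2.1(1), $\|\nabla f(c)\|_\infty\le2LR$. All coordinates of $g(u)$ and $v$ are therefore at most $3LR$ in magnitude, so Lemma 2.2 applies to every sum. One repetition uses at most $2m$ sums, $m$ indices and seeds of $O(\log(dm))$ bits. This proves the communication bound.

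Let $\Phi(u)=\sum_ip_i\Psi_i(u)-\langle g^\circ,u\rangle$. Then $\Phi\ge0$ and $\Phi(0)\le\Delta$. Put $\bar g=g(u)-g^\circ$. By (P2), one coordinate step changes $\Phi$ by at most

$$-\frac{\hat t\,\bar g_j}\ell+\frac{\hat t^2}{2\ell}=\frac{(\hat t-\bar g_j)^2-\bar g_j^2}{2\ell}\le\frac{2(g_j^\circ)^2+2\vartheta^2-\bar g_j^2}{2\ell}.$$

Average over $j$ and sum over $m$ steps. At the uniformly chosen time $m'$ this yields

$$\mathbb E\|g(u)-g^\circ\|^2\le\frac{2d\ell\Delta}m+2\|g^\circ\|^2+2L^2R^2.$$

With (7) and (P1), we obtain

$$(\mathbb E\|v\|^2)^{1/2}\le W:=\sqrt{2d\ell\Delta/m}+3G+8LR.$$

Given $v$, the unrounded sketch estimates $v_j$ with mean squared error at most $\|v\|^2/m$. Its error is thus at most $2W/\sqrt m$ with probability at least $3/4$. Adding $\vartheta\le LR/\sqrt q$ and the first bound in (7) gives the claimed error for one coordinate and one repetition. By Hoeffding's inequality, the median fails with probability at most $\delta'/d$. A union bound over coordinates finishes the proof. ∎

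### C. Proofs of Theorems 3.1 and 4.1

We show that $\|c_t-x^*\|\le R=2^{-t}R_0$ implies $\|c_{t+1}-x^*\|\le R/2$. Note that $R>\varepsilon$ for $t<T$.

Every $x_r$ lies within $R$ of $c_t$, and hence within $2R$ of $x^*$. Also $\|x_r\|_0+k\le2k(K+1)\le q$ when $C_0$ is large. So (6) holds in each call, with radius $2R$.

At that radius, $\ell\Delta=2L^2R^2$ for (3) and $\ell\Delta=12L^2R^2k\ln d/q$ for (5). Substitute these values and the respective $m$ into Lemma A.2. For Theorem 3.1, also use $\kappa\sqrt{kd}\ge\kappa^2k$. For large $C_0$, both cases give

$$\|\hat g-\nabla f(x_r)\|_\infty\le\frac{\mu R}{300\sqrt k}.$$

Given that all earlier calls succeeded, a call fails with probability at most $\delta/(KT)$. We work on the event that none fails.

The point $z_r$ minimizes $\langle\hat g,\cdot\rangle$ over $\{c_t+w:\|w\|_0\le2k,\ \|w\|\le R\}$, and this set contains $x^*$. Since $\|z_r-x^*\|_1\le3\sqrt kR$,

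$$\langle\nabla f(x_r),z_r-x^*\rangle\le\mu R^2/100.$$

Put $E_r=f(x_r)-f(x^*)-\mu R^2/100$ and $\gamma_r=2/(r+2)$. Restricted convexity and smoothness, with $\|z_r-x_r\|\le2R$, give

$$E_{r+1}\le(1-\gamma_r)E_r+2\gamma_r^2LR^2.$$

Since $\gamma_0=1$, induction gives $E_r\le8LR^2/(r+2)$ for $r\ge1$. Hence $f(x_K)-f(x^*)\le2\mu R^2/100$.

Both $x_K-c_t$ and $x^*-c_t$ are convex combinations of $2k$-sparse vectors of norm at most $R$. Restricted strong convexity and Assumption 2 therefore give

$$\frac\mu2\|x_K-x^*\|^2\le f(x_K)-f(x^*)+2R\|\nabla f(x^*)\|_{(2k)}\le\frac{3\mu R^2}{100}\le\frac{\mu R^2}{32}.$$

Because $\mathcal H_k(x_K)$ is a nearest $k$-sparse vector to $x_K$, we have $\|c_{t+1}-x^*\|\le2\|x_K-x^*\|\le R/2$. After $T$ phases the error is at most $\varepsilon$. There are $KT$ calls to Algorithm 1, which gives (4).

Corollary 3.1.1 follows because $\varepsilon\ge200G/\mu$ implies both the last inequality of Assumption 2 and $kG^2/(\mu^2\varepsilon^2)\le k$. ∎

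### D. Convex losses with prescribed dense gradients

For the rest of the Appendix, $d$ is sufficiently large and $\gamma=1/(3000\ln d)$.

**Lemma A.3.** *Let $s\ge2k$, and let $x_1,\dots,x_n$ be $k$-sparse unit vectors at pairwise distance greater than $2/5$. Suppose $a_1,\dots,a_n\in\mathbb R^d$ satisfy*

$$\|a_r\|_{(s)}\le\frac\gamma{1000}\ \text{ for all }r,\qquad\Big\|\sum_{r\in I}a_r\Big\|\le\frac{\gamma d}{1000}\ \text{ whenever }|I|=d.\tag{8}$$

*Then there is a $C^2$ function $h$ with $\nabla h(x_r)=a_r$ for all $r$ such that, everywhere, $\nabla^2h\succeq-\frac14I$ and $v^\top\nabla^2h\,v\le\frac12$ for all $s$-sparse unit vectors $v$.*

*Proof.* Let $\omega(x)=\sqrt{1+\|x\|^2}-1$. Then $\|\nabla\omega\|\le1$, $0\preceq\nabla^2\omega\preceq I$, and $\omega(x)\ge0.099\|x\|$ when $\|x\|\ge1/5$. Put $\bar a_r=a_r/\gamma$ and $p=\ln d>2$, and define

$$\phi_r(x)=0.01-\omega(x-x_r)+\langle\bar a_r,x-x_r\rangle,$$

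$$F(\phi)=\Big(0.01^p+\sum_r(\phi_r)_+^p\Big)^{1/p},\qquad h(x)=2^{1-1/p}\gamma\,F(\phi(x)).$$

Call $r$ *active* at $x$ if $\phi_r(x)>0$. Although $n$ may be exponentially large, at most $d$ indices are active at any point. To see this, let $r$ be active with $\varrho=\|x-x_r\|\ge1/5$. Since $0.01\le0.05\varrho$,

$$\langle\bar a_r,x-x_r\rangle>0.049\varrho.\tag{9}$$

We also have $|\langle\bar a_r,x_r\rangle|\le0.001\le0.005\varrho$ and $\|x\|\le6\varrho$. Hence $\langle\bar a_r,x\rangle>0.007\|x\|$. By the second part of (8), fewer than $d$ indices satisfy this inequality. At most one index has $\varrho<1/5$, so the claim follows.

At $x=x_r$, no other index is active, since (9) would contradict the first part of (8). Thus $\partial_rF=2^{-(1-1/p)}$ there, and $\nabla h(x_r)=a_r$.

The function $F$ is convex, nondecreasing and $C^2$, with

$$\partial_rF=\big((\phi_r)_+/F\big)^{p-1},\qquad0\preceq\nabla^2F\preceq\frac{p-1}F\operatorname{diag}\Big(\big((\phi_r)_+/F\big)^{p-2}\Big).$$

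Hölder's inequality over the active indices gives $\sum_r\partial_rF\le d^{1/p}=e$ and $\sum_r((\phi_r)_+/F)^{p-2}\le e^2$. By the chain rule,

$$\nabla^2h=2^{1-1/p}\gamma\Big[\sum_{r,r'}\partial_r\partial_{r'}F\;\nabla\phi_r\nabla\phi_{r'}^\top-\sum_r\partial_rF\;\nabla^2\omega(x-x_r)\Big].$$

This is at least $-2e\gamma I\succeq-\frac14I$. For an $s$-sparse unit vector $v$ we have $|\langle\nabla\phi_r,v\rangle|\le1.001$. Using $F\ge0.01$, we get $v^\top\nabla^2h\,v\le200e^2(1.001)^2\gamma p\le\frac12$. ∎

### E. Hiding a sparse vector

We may assume $d=kD$ with $D$ a large integer. Leftover coordinates receive the loss $x_j^2/2$, which affects only constants. Split $[d]$ into $k$ blocks of size $D$. Let $J=(J_1,\dots,J_k)$ pick an independent uniform index from each block, and put $x_J=k^{-1/2}\sum_ie_{J_i}$. Write $\Lambda=k\ln D$. Information is measured in nats.

If $\|x_J-x_{J'}\|\le2/5$, then $J$ and $J'$ agree in at least $0.92k$ blocks. So for each fixed $J'$,

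$$\Pr(\|x_J-x_{J'}\|\le2/5)\le2^kD^{-0.92k}\le e^{-0.9\Lambda}.\tag{10}$$

We use Fano's inequality in the following form. If an event about $(U,V)$ has probability at most $e^{-t}$ under the product of the marginals, then its true probability is at most

$$(I(U;V)+\ln2)/t.\tag{11}$$

By (10), any ball of radius $1/5$ contains $x_J$ with probability at most $e^{-0.9\Lambda}$. Hence any output $\hat x$ computed from a transcript $\Pi$ satisfies

$$\Pr(\|\hat x-x_J\|\le1/5)\le\frac{I(J;\Pi)+\ln2}{0.9\Lambda}.\tag{12}$$

Draw $J$, $\alpha\sim\mathcal N(0,d^2I)$ and $\xi_1,\xi_2\sim\mathcal N(0,\sigma^2I)$ independently. Set

$$\beta=\alpha-2x_J,\qquad y=\alpha+\xi_1,\qquad z=\beta-\xi_2,\qquad\xi=\xi_1+\xi_2.\tag{13}$$

Thus $y-z=2x_J+\xi$.

**Lemma A.4.** *Suppose client 1 holds $y$, client 2 holds $z$, and they run a protocol of at most $B$ bits with independent private randomness. Then*

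$$I(J;\Pi,y)\le16\Lambda\sqrt{B/(kd\sigma^2)}.$$

*Proof.* For arbitrary $\alpha,\beta\in\mathbb R^d$, let $P(\alpha,\beta)$ be the law of $\Pi$ when $y\sim\mathcal N(\alpha,\sigma^2I)$ and $z\sim\mathcal N(\beta,\sigma^2I)$ are independent. By the rectangle property of protocols, it has the form $P(\alpha,\beta)(\pi)=U_\pi(\alpha)V_\pi(\beta)$. Write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, which is at least the total variation distance.

*Step 1: moving both means.* The gradient of $\ln P(\alpha,\beta)(\pi)$ in $(\alpha,\beta)$ is $\sigma^{-2}\mathbb E[(y-\alpha,z-\beta)\mid\Pi=\pi]$. A law with mean $b$ has divergence at least $\|b\|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I)$. The expected squared norm of this gradient is therefore at most $2I(y,z;\Pi)/\sigma^2\le2B/\sigma^2$. For fixed $J$, the map $\varphi(\alpha)=\sqrt{P(\alpha,\alpha-2x_J)}$ consequently satisfies

$$\sum_{j=1}^d\|\partial_j\varphi(\alpha)\|_2^2\le B/\sigma^2\quad\text{for every }\alpha.$$

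Let $\lambda=2/\sqrt k$. By Cauchy–Schwarz,

$$\|\varphi(\alpha-\lambda e_j)-\varphi(\alpha)\|_2^2\le\lambda\int_0^\lambda\|\partial_j\varphi(\alpha-te_j)\|_2^2\,dt.$$

A shift of length at most $2$ changes $\mathcal N(0,d^2I)$ by at most $1/d$ in total variation. Averaging over $\alpha$ and a uniform $j\in[d]$ thus gives

$$\mathbb E\|\varphi(\alpha-\lambda e_j)-\varphi(\alpha)\|_2^2\le\lambda^2\frac{2B}{d\sigma^2}=\frac{8B}{kd\sigma^2}.$$

*Step 2: moving one mean.* For any $\alpha,\alpha',\beta,\beta'$,

$$\sum_\pi\big(U_\pi(\alpha)+U_\pi(\alpha')\big)\sqrt{V_\pi(\beta)V_\pi(\beta')}\ge2\sum_\pi\sqrt{U_\pi(\alpha)U_\pi(\alpha')V_\pi(\beta)V_\pi(\beta')}.$$

As in [15], this implies $\mathsf h^2(P(\alpha,\beta),P(\alpha,\beta'))\le2\mathsf h^2(P(\alpha,\beta),P(\alpha',\beta'))$. So, for $(\alpha,\beta)$ as in (13) and an independent uniform $j\in[d]$,

$$\mathbb E\,\mathsf h^2\big(P(\alpha,\beta),P(\alpha,\beta-\lambda e_j)\big)\le\frac{16B}{kd\sigma^2}.\tag{14}$$

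*Step 3: resampling one block.* Choose a uniform block $i$, and obtain $J'$ from $J$ by resampling $J_i$. Write $P_J=P(\alpha,\alpha-2x_J)$. Since $2x_J+\lambda e_{J_i'}=2x_{J'}+\lambda e_{J_i}$, inequality (14) compares $P_J$ and $P_{J'}$ with the same law. Hence

$$\mathbb E\,\mathsf h^2(P_J,P_{J'})\le\frac{64B}{kd\sigma^2}.$$

Let $\bar P$ be the average of $P_J$ over $J_i$. By convexity, $\mathbb E\,\mathrm{TV}(P_J,\bar P)\le8\sqrt{B/(kd\sigma^2)}$. We have $P_J\le D\bar P$, and $t\ln t\le(t-1)_+(1+\ln D)$ on $[0,D]$. Therefore

$$\mathrm{KL}(P_J\|\bar P)\le2\ln D\cdot\mathrm{TV}(P_J,\bar P).$$

The $J_i$ and $\alpha$ are independent, so

$$I(J;\Pi,\alpha)\le\sum_{i=1}^kI(J_i;\Pi\mid\alpha,J_{-i})\le16\Lambda\sqrt{B/(kd\sigma^2)}.$$

Finally, the rectangle property makes $y$ independent of $J$ given $(\Pi,\alpha)$. Thus $I(J;\Pi,y)\le I(J;\Pi,\alpha)$. ∎

### F. Proof of Theorem 5.1

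**Part (a).** Put $\theta=\gamma/(3000\sqrt{s\ln d})$. Suppose a successful protocol has $B\le c_2k\theta\sqrt d$, where $c_2$ is a small absolute constant. It suffices to derive a contradiction.

If $\theta\sqrt d<1$, take $f_1=f_2=\frac12\|x-x_J\|^2$ and fix the coins. Then $I(J;\Pi)\le c_2k$, which contradicts (12). So assume $\theta\sqrt d\ge1$, and set $\sigma^2=\theta/\sqrt d\le\theta^2$.

*Step 1: two input distributions.* Draw the variables in (13) and an independent $w\sim\mathcal N(0,(\theta^2-\sigma^2/2)I)$. Put

$$a=w+\xi/2,\qquad a'=-w+\xi/2.$$

Both $(J,a)$ and $(J,a')$ have law $\nu=\text{Uniform}\otimes\mathcal N(0,\theta^2I)$. Let $n=\lceil D^{0.8k}\rceil$.

- Under $\mathbb Q$, client 1 receives $y$ and client 2 receives $z$. Each also receives a list of $n$ samples from $\nu$, independent of each other and of everything else.
- Under $\mathbb P$, we additionally overwrite a uniform position of the first list by $(J,a)$, and an independent uniform position of the second list by $(J,a')$.

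Each client deletes every entry whose sparse vector is within $2/5$ of that of another entry on its list. It applies Lemma A.3 to the remaining entries to obtain $h_1$ or $h_2$, and uses the zero function if (8) fails. The losses are

$$f_1(x)=\tfrac12\|x\|^2+h_1(x)-\langle y,x\rangle,\qquad f_2(x)=\tfrac12\|x\|^2+h_2(x)+\langle z,x\rangle.$$

They always satisfy the curvature conditions of the theorem.

*Step 2: the instances under $\mathbb P$ are valid.* Each list has marginal law $\nu^n$, and $n\le d^{s/2}$. A standard Gaussian vector in $\mathbb R^b$ has norm greater than $\sqrt b+t$ with probability at most $e^{-t^2/2}$.

Apply this with $b=s$ and $t=2\sqrt{s\ln d}$ to the at most $nd^s$ choices of an entry and a support. Apply it with $b=d$ and $t=2\sqrt{ds\ln d}$ to the at most $n^d$ sums of $d$ entries. Since $3\theta\sqrt{s\ln d}=\gamma/1000$, each list satisfies (8) with probability at least $1-2/d$.

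By (10), each planted entry is deleted with probability at most $ne^{-0.9\Lambda}\le2e^{-0.1\Lambda}$. For large $D_0$, with probability at least $0.98$ we therefore have

$$2\nabla f(x_J)=2x_J+a+a'-y+z=0.$$

We can thus fix all coins of the protocol so that

$$\mathbb P(\|\hat x-x_J\|\le1/5)\ge0.65.\tag{15}$$

On inputs outside the promise, the protocol is extended arbitrarily and stopped after $B$ bits.

*Step 3: under $\mathbb Q$, client 1 learns little about $(J,a)$.* Let $\mathcal V=(\Pi,y)$. The lists act as private randomness, and $kd\sigma^2=k\theta\sqrt d$. Lemma A.4 gives $I(J;\mathcal V)\le16\sqrt{c_2}\,\Lambda$. Moreover,

$$I(\xi;\mathcal V,J)\le B+I(\xi_1;y)=B+\tfrac d2\ln(1+\sigma^2/d^2)\le B+1.$$

Talagrand's inequality [18] states that any law $\eta$ can be coupled with $\eta_0=\mathcal N(0,2\sigma^2I)$ at mean squared distance at most $4\sigma^2\mathrm{KL}(\eta\|\eta_0)$. Take $\eta$ to be the law of $\xi$ given $(\mathcal V,J)$. Under $\mathbb Q$, the vector $w$ is independent of $(\xi,\mathcal V,J)$. The laws of $w+b/2$ and $w+b'/2$ have divergence at most $\|b-b'\|^2/(4\theta^2)$. Joint convexity of divergence then yields

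$$I(a;\mathcal V,J)\le\frac{\sigma^2}{\theta^2}\,I(\xi;\mathcal V,J)\le\frac{B+1}{\theta\sqrt d}\le c_2k+1.$$

For small $c_2$ and large $D_0$, the chain rule gives

$$I(J,a;\mathcal V)+\ln2\le\Lambda/2000.\tag{16}$$

*Step 4: planting rarely lowers the likelihood of the transcript.* A transcript $\pi$ corresponds to a rectangle of inputs. Let $A_\pi(y)$ be the probability that $y$, together with a list drawn from $\nu^n$, lies in the first side of that rectangle. Let $A_\pi(y;\zeta)$ be the same probability after a uniform position is overwritten by $\zeta$. Define

$$\mathcal L_1(\zeta)=A_\Pi(y;\zeta)/A_\Pi(y).$$

The denominator is positive $\mathbb Q$-almost surely. Define $\mathcal L_2$ in the same way for client 2.

Under $\mathbb Q$ and given $\mathcal V$, the function $\mathcal L_1$ is the density, relative to $\nu$, of a uniformly chosen entry of the first list. The whole list has mutual information at most $B$ with $\mathcal V$. Divergence from a product measure is superadditive, and divergence is convex, so

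$$\mathbb E\,\mathrm{KL}(\mathcal L_1\nu\,\|\,\nu)\le B/n.$$

Let $\zeta\sim\nu$ be independent of $\mathcal V$. Pinsker's and Markov's inequalities give

$$\Pr(\mathcal L_1(\zeta)<0.9)\le10\sqrt{2B/n}\le15\sqrt k\,D^{0.25-0.4k}\le e^{-0.1\Lambda},$$

where we used $B\le k\sqrt D$ and the size of $D_0$. By (11) and (16),

$$\mathbb Q(\mathcal L_1(J,a)<0.9)\le0.005.$$

The same argument applies to client 2 if $\beta$, in place of $\alpha$, is drawn from $\mathcal N(0,d^2I)$ independently of $J$. This changes the joint law by at most $1/d$ in total variation. Hence $\mathbb Q(\mathcal L_2(J,a')<0.9)\le0.01$.

*Step 5: change of measure.* The tuple $(J,y,z,a,a')$ has the same law under $\mathbb P$ and $\mathbb Q$. Given this tuple, the two lists are independent under both laws. So the conditional probability of a transcript under $\mathbb P$ is $\mathcal L_1(J,a)\mathcal L_2(J,a')$ times its probability under $\mathbb Q$, whenever the latter is positive.

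Let $\mathcal E$ be the event $\|\hat x-x_J\|>1/5$. By (12) and (16), $\mathbb Q(\mathcal E)\ge0.99$. Therefore

$$\mathbb P(\mathcal E)\ge\mathbb E_{\mathbb Q}\big[\mathcal L_1(J,a)\,\mathcal L_2(J,a')\,\mathbf 1_{\mathcal E}\big]\ge0.81\,(0.99-0.005-0.01)>0.78.$$

This contradicts (15). Since $k\theta\sqrt d$ is a constant multiple of $k\sqrt{d/s}/\ln^{3/2}d$, part (a) follows.

**Part (b).** Use (13) with $\sigma^2=G^2/d$, and take the same losses with $h_1=h_2=0$. Then $\nabla f(x_J)=-\xi/2\sim\mathcal N(0,\frac{\sigma^2}2I)$. For large $d$ and small $c_1$, the Gaussian bound from Step 2 shows that, with probability at least $0.98$,

$$\|\nabla f(x_J)\|\le G,\qquad\|\nabla f(x_J)\|_{(2k)}\le3\sigma\sqrt{2k\ln d}\le10^{-3}.$$

Fix the coins so that the success probability is at least $0.65$. Lemma A.4 gives $I(J;\Pi)\le16\Lambda\sqrt{B/(kG^2)}$, and (12) then forces $B\ge c_1kG^2$. ∎

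### G. Proof of Corollary 5.1.1

The upper bound is Theorem 4.1. The alternative bound $\widetilde O(d)$ follows by replacing Algorithm 1 with $d$ direct applications of Lemma 2.2.

For the lower bound, let $\mu_0\in\{3/4,1\}$ be the strong convexity constant of an instance in Theorem 5.1. Replace $f_i(x)$ by $(\mu/\mu_0)(5\varepsilon)^2f_i(x/(5\varepsilon))$. The new instance satisfies Assumptions 1 and 2 with $\|x^*\|=5\varepsilon$, and accuracy $1/5$ becomes accuracy $\varepsilon$.

Part (a) gives $\widetilde\Omega(k\sqrt{d/s})$ bits. Part (b), together with monotonicity in $G$, gives $\widetilde\Omega(\min\{d,kG^2/(\mu^2\varepsilon^2)\})$. In the ranges not covered by part (b), this quantity is $\widetilde O(k)$ and is already implied by part (a). One of the two links carries at least half of the bits. ∎
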